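\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}[Theorem]{Lemma}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\trdeg}{trdeg}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Continuation and Finiteness of Orthogonal Vector Field Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Splitting a vector field into a curl-free part and a pointwise orthogonal divergence-free part gives a Lyapunov function candidate on the set where the splitting holds. We ask how large this set can be made and how many splittings there are. For a real analytic field on a simply connected domain of $\mathbb{R}^n$, $n\ge2$, it is proved that every splitting on a small ball, or even in formal power series at one point, extends to the whole domain. For a polynomial field, both parts are polynomials of no higher degree. For a smooth field on any domain, the splittings form a compact space of dimension at most $2(n-1)!-1$. If the domain is simply connected, the number of path components of this space is also bounded in terms of $n$ alone. Finally, for analytic fields on simply connected domains, the existence of a splitting is shown to be equivalent to a local semialgebraic condition on finitely many derivatives of the field. This condition and the bound on components are not made explicit.
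\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

A \emph{Lyapunov function} (LF) on a tiny neighborhood of an equilibrium is enough to prove stability. To describe the \emph{domain of attraction} (DA), one needs a LF on a large set. Passing from the first kind of information to the second is usually the hard part of a stability analysis.

One way to obtain a LF is to write the vector field as $f=g+h$, where $g=-\nabla V$, $\Div h=0$, and $\langle g,h\rangle=0$ at every point. Suda \cite{Suda1,Suda2} calls this a \emph{strictly orthogonal Helmholtz--Hodge decomposition}. He showed by a Liouville argument that a decomposition of a linear field on all of $\mathbb{R}^n$ is linear and solves a Riccati equation, and he gave an existence condition for homogeneous quadratic planar fields. Liu \cite{Liu} proved existence for all linear fields and found a sufficient condition for nonlinear ones. Lee and Trutnau \cite{LT} related the decomposition to invariant measures of diffusions and gave polynomial fields having no decomposition on $\mathbb{R}^n$. Uniqueness is known under additional hypotheses, for instance on a planar domain bounded by a limit set \cite{Suda1}, or when the associated diffusion has only one infinitesimally invariant measure up to scaling \cite{LT}.

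In \cite{Liu} the decomposition is assumed only on a neighborhood $U$ of the equilibrium. Any $U$ suffices for the stability theorem \cite[Theorem 1]{Liu}, but the description of the DA \cite[Theorem 2]{Liu} requires $U$ to contain the closure of the DA. How large, then, can $U$ be taken, and how much freedom is there in choosing $g$ on it? One might expect $U$ to be limited by singularities, since the linear conditions fix $V$ only up to a harmonic function, and harmonic functions need not continue. We know of no earlier treatment of the first question, nor of any bound in the second that holds for all fields.

In this paper, we shall prove that no singularities occur if $f$ is real analytic. On a simply connected domain, every local or formal decomposition is then global. It follows that local decompositions of polynomial fields are polynomial. It also follows that, for an analytic system on $\mathbb{R}^n$, a decomposition on any small ball provides a strict LF on the whole DA of an asymptotically stable equilibrium. We shall then show that the decompositions of a smooth field on a domain form a compact space of dimension at most $2(n-1)!-1$, which has at most $C(n)$ path components if the domain is simply connected. Together, the two arguments yield a necessary and sufficient condition of finite order for existence in the analytic, simply connected case.

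The proofs start from the classical identity $\Delta^k\|u\|^2=2^k\|\nabla^ku\|^2$ for harmonic $u$ (see \cite{LM} for another use of it). The continuation theorem is similar in spirit to the extension theorems of Calabi \cite{Calabi} for holomorphic isometric immersions and of Wallach \cite{Wallach} for minimal immersions. For finiteness, we combine this identity with standard tools of differential algebra, namely linearization of field extensions \cite{Johnson} and elimination \cite{Seidenberg,Kolchin}.

The paper is arranged as follows. Section \ref{Sec2} contains the continuation theorem and its consequences. The finiteness theorem is proved in Section \ref{Sec3} and the existence criterion in Section \ref{Sec4}. Section \ref{Sec5} concludes.

\section{Continuation for analytic systems}\label{Sec2}

Let $n\ge2$, let $\Omega\subseteq\mathbb{R}^n$ be a \emph{domain} (a nonempty connected open set), and consider the system
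\begin{equation}\label{NDS}
\dot x=f(x),
\end{equation}
where $f:\Omega\to\mathbb{R}^n$ is smooth. Inner products and norms are Euclidean, also for tensors, and $\nabla^ku$ is the tensor of all $k$-th derivatives of $u$. Since $h=f-g$, a decomposition is specified by its curl-free part.

\begin{Definition}
A \emph{decomposition} of $f$ on a domain $U\subseteq\Omega$ is a smooth map $g:U\to\mathbb{R}^n$ such that
\begin{equation}\label{VFD}
\partial_ig_j=\partial_jg_i,\qquad \Div g=\Div f,\qquad \|g\|^2=\langle f,g\rangle.
\end{equation}
A \emph{formal decomposition} at $x\in\Omega$ is a vector of real formal power series at $x$ satisfying \eqref{VFD} with $f$ replaced by its Taylor series.
\end{Definition}

Let $\mathcal{M}(f)$ be the set of decompositions on $\Omega$, with the topology of locally uniform convergence. Formal series are given the topology of coefficientwise convergence. From \eqref{VFD} we get
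\begin{equation}\label{Basic}
\Delta g=\nabla\Div f\quad\text{and}\quad\|g\|\le\|f\|.
\end{equation}

\begin{Lemma}\label{Compact}
The space $\mathcal{M}(f)$ is compact. For each $x\in\Omega$, taking the Taylor series at $x$ maps it homeomorphically onto its image.
\end{Lemma}
\begin{proof}
By \eqref{Basic}, differences of decompositions are harmonic and bounded by $2\|f\|$. Hence every sequence of decompositions has a subsequence converging locally uniformly with all derivatives, and the limit satisfies \eqref{VFD}. The Taylor map is continuous by the interior estimates for harmonic functions, and injective by their analyticity.
\end{proof}

\subsection{The continuation theorem}

The equation $\Delta\Phi=\Div f$ has a solution on $\Omega$, which is analytic if $f$ is \cite{Hormander}. If $g$ satisfies \eqref{VFD}, then $u=g-\nabla\Phi$ satisfies
\begin{equation}\label{Sphere}
\Delta u=0,\qquad\|u\|^2=\langle a,u\rangle+b,
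\end{equation}
with
\begin{equation}\label{ab}
a=f-2\nabla\Phi,\qquad b=\langle\nabla\Phi,f-\nabla\Phi\rangle.
\end{equation}
Geometrically, $u(x)$ lies on a prescribed sphere. The point is that a similar constraint holds for every derivative of $u$. Indeed, for harmonic $u$ and any tensor $T$ of the appropriate type,
\begin{equation*}
\Delta\langle T,\nabla^ju\rangle=\langle\Delta T,\nabla^ju\rangle+2\langle\nabla T,\nabla^{j+1}u\rangle.
\end{equation*}
Applying this $k$ times to both sides of the second equation in \eqref{Sphere} gives
\begin{equation}\label{Bochner}
2^k\|\nabla^ku\|^2=\sum_{j=0}^k\binom kj2^j\left\langle\nabla^j\Delta^{k-j}a,\nabla^ju\right\rangle+\Delta^kb.
\end{equation}
The right side is affine in the derivatives of $u$ and contains none of order above $k$. The identity is valid for formal series as well.

\begin{Lemma}\label{Estimate}
Let $u$ be a real formal solution of \eqref{Sphere} at $x$. Suppose $M,\lambda>0$ are such that, for all $j,l\ge0$,
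\begin{equation}\label{Cauchy}
\begin{split}
\|\nabla^j\Delta^la(x)\|&\le M\lambda^{j+2l}(j+2l)!,\\
|\Delta^lb(x)|&\le M^2\lambda^{2l}(2l)!.
\end{split}
\end{equation}
Then $\|\nabla^ku(x)\|\le2M(6\lambda)^kk!$ for all $k\ge0$.
\end{Lemma}
\begin{proof}
Put $m_j=\|\nabla^ju(x)\|/(M\lambda^jj!)$ and $\mu_k=\max\{1,m_0,\dots,m_k\}$. Evaluating \eqref{Bochner} at $x$ and dividing by $M^2\lambda^{2k}$, we find
\begin{equation*}
2^k(k!)^2m_k^2\le\sum_{j=0}^k\binom kj2^j(2k-j)!\,j!\,m_j+(2k)!.
\end{equation*}
Since $(2k-j)!\,j!\le(2k)!\le4^k(k!)^2$, this yields
\begin{equation*}
m_k^2\le2^k(3^k\mu_k+1)\le2\cdot6^k\mu_k.
\end{equation*}
The last quantity exceeds $1$ and increases with $k$, so it bounds each of $1,m_0^2,\dots,m_k^2$. Thus $\mu_k^2\le2\cdot6^k\mu_k$, that is, $\mu_k\le2\cdot6^k$.
\end{proof}

The bound does not depend on the solution or on the set where it is defined. We state the resulting continuation principle in a form that will also serve in Section \ref{Sec3}.

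\begin{Lemma}\label{Continue}
Let $\Omega$ be simply connected. Let $E$ be a system of equations, polynomial in $u$ and its derivatives, with coefficients analytic on $\Omega$. Suppose each point of $\Omega$ has a neighborhood carrying analytic $a,b$ such that all formal solutions of $E$ at all points of this neighborhood satisfy \eqref{Sphere}. Then every real formal solution of $E$ at a point of $\Omega$ is the Taylor series of an analytic solution on $\Omega$.
\end{Lemma}
\begin{proof}
Let $\Gamma\subset\Omega$ be the image of a path. Cover it by finitely many closed balls, each inside one of the given neighborhoods. By Cauchy's estimates, \eqref{Cauchy} holds on all these balls with the same $M,\lambda$. If $u$ is a formal solution at $x\in\Gamma$, then by Lemma \ref{Estimate} its homogeneous part of degree $k$ has norm at most $2M(6\lambda\|z-x\|)^k$ at $z\in\mathbb{C}^n$. Hence $u$ defines an analytic function on the ball about $x$ of radius
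\begin{equation*}
\rho=\min\{1/(6\lambda),\ \mathrm{dist}(\Gamma,\partial\Omega)\}.
\end{equation*}
This function solves $E$ on that ball by the identity theorem. As $\rho$ is independent of $u$ and of $x\in\Gamma$, finitely many re-expansions continue a solution along the whole path. The monodromy theorem completes the proof.
\end{proof}

\begin{Theorem}\label{Global}
Let $f$ be real analytic on a simply connected domain $\Omega$. Every formal decomposition at a point of $\Omega$, and every decomposition on a subdomain, extends to a unique decomposition on $\Omega$. The extension is analytic.
\end{Theorem}
\begin{proof}
Apply Lemma \ref{Continue} to \eqref{VFD}, written for $u=g-\nabla\Phi$, with $a,b$ as in \eqref{ab}. Uniqueness, and agreement with the given decomposition on the subdomain, follow from Lemma \ref{Compact}.
\end{proof}

\subsection{Polynomial systems}

For decompositions on all of $\mathbb{R}^n$, the next statement can be obtained from Liouville's theorem, as is done for linear fields in \cite{Suda2}. Identity \eqref{Bochner} proves it with no information at infinity.

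\begin{Theorem}\label{Poly}
If $f$ is polynomial of degree at most $d$, then every decomposition on a domain, and every formal decomposition, is polynomial of degree at most $d$. If $f$ has rational coefficients, it is decidable whether $f$ has a decomposition on some domain.
\end{Theorem}
\begin{proof}
We may take $\Phi$ polynomial of degree at most $d+1$, so that $\deg a\le d$ and $\deg b\le2d$. For $k=d+1$, each term on the right of \eqref{Bochner} differentiates $a$ at least $d+1$ times or $b$ exactly $2d+2$ times. Hence $\nabla^{d+1}u=0$. Now \eqref{VFD} is a finite system of linear and quadratic equations for the coefficients of $g$, and its real solvability is decidable by Tarski's theorem \cite{BCR}.
\end{proof}

\begin{Example}\label{VdP}
The van der Pol field $f=(x_2,\ \mu(1-x_1^2)x_2-x_1)^T$, $\mu\ne0$, has no decomposition on any disc. Otherwise $g$ would be at most cubic, and its cubic part $g^{(3)}$ would be a decomposition of $f^{(3)}=(0,-\mu x_1^2x_2)^T$. The inequality in \eqref{Basic} forces $g^{(3)}=x_1^2x_2\,c$ with $c\in\mathbb{R}^2$. This is curl-free only for $c=0$, whereas $\Div f^{(3)}\ne0$. Thus the representation of planar fields asked about in \cite[Remark 1]{Liu} can fail near every point.
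\end{Example}

\begin{Remark}
Neither hypothesis of Theorem \ref{Global} can be dropped. A smooth field equal to $-x$ on one disc and to the van der Pol field on another has a local decomposition but no global one. Next, on $\{\|x\|>1\}\subset\mathbb{R}^2$, use polar coordinates $(r,\theta)$ and put
\begin{equation*}
s=\log r,\qquad f=\nabla\log s,\qquad h=\tfrac12\nabla\log(s^2+\theta^2).
\end{equation*}
Locally $h$ is the gradient of a harmonic function, and $\|h\|^2=\langle f,h\rangle=r^{-2}(s^2+\theta^2)^{-1}$. So $f-h$ is a local decomposition of an analytic field, and its continuation is multivalued.
\end{Remark}

\subsection{The domain of attraction}

For analytic systems we can now give a converse to the asymptotic stability criterion of \cite[Theorem 1]{Liu}, valid on the whole DA. The equilibrium may be degenerate. The comparison of potentials at the end of the proof is borrowed from the theory of the quasipotential \cite{FW}.

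\begin{Theorem}\label{Stable}
Let $f$ be real analytic on $\mathbb{R}^n$ with $f(0)=0$, and suppose it has a decomposition on some ball, which need not contain $0$. Let $g=-\nabla V$, with $V(0)=0$, be the extension to $\mathbb{R}^n$. If $0$ is asymptotically stable with DA $\mathcal{D}_a$, then
\begin{enumerate}[1)]
\item $V>0$ and $\langle\nabla V,f\rangle=-\|g\|^2<0$ on $\mathcal{D}_a\setminus\{0\}$;
\item $g$ is the only decomposition of $f$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Since $V$ does not increase along trajectories, $V\ge0$ on the open set $\mathcal{D}_a$. Suppose $V(x_0)=0$ for some $x_0\in\mathcal{D}_a\setminus\{0\}$. Then $V$ vanishes along the forward trajectory of $x_0$. By Massera's theorem \cite{Massera}, there is a smooth strict LF near $0$. A small sublevel set of it is a compact neighborhood $N\subset\mathcal{D}_a\setminus\{x_0\}$ of $0$, with smooth boundary and outer normal $\nu$ satisfying $\langle f,\nu\rangle<0$. The trajectory of $x_0$ meets $\partial N$, so $V$ has a zero there.

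At each zero of $V$ on $\partial N$ we have $g=0$, because $V$ has a minimum, and hence $\langle h,\nu\rangle<0$ for $h=f-g$. By compactness, $\langle h,\nu\rangle<0$ on $\partial N\cap\{V\le\varepsilon\}$ for some $\varepsilon>0$. Take a smooth $\chi\ge0$ with $\chi(0)=1$ that vanishes on $[\varepsilon,\infty)$. The field $\chi(V)h$ is divergence-free but has negative flux through $\partial N$, a contradiction.

Next suppose $g(x_0)=0$ with $x_0\in\mathcal{D}_a$. The local flow of $h$ preserves $V$, hence also its critical set, on which $h=f$. Thus the set of times at which $g$ vanishes on the trajectory of \eqref{NDS} from $x_0$ is open as well as closed. So $V$ is constant on this trajectory, which gives $V(x_0)=0$ and $x_0=0$. This proves 1).

The field $w=2g-f$ vanishes at $0$ and satisfies $\langle\nabla V,w\rangle=-\|g\|^2$. By 1), its trajectories starting near $0$ converge to $0$. If $\tilde g=-\nabla\tilde V$ is any decomposition, with $\tilde V(0)=0$, then
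\begin{equation*}
\langle\nabla(V-\tilde V),w\rangle=-\|g\|^2+2\langle g,\tilde g\rangle-\|\tilde g\|^2\le0.
\end{equation*}
Hence $V-\tilde V\ge0$ near $0$. This function is harmonic and vanishes at $0$, so it is identically zero.
\end{proof}

\section{Finiteness for smooth systems}\label{Sec3}

In the absence of a stable equilibrium there may be many decompositions, as linear systems already show.

\begin{Example}\label{Linear}
Let $f=Fx$ on $\mathbb{R}^n$ with $F$ diagonal. By Theorem \ref{Poly} and \eqref{Basic}, the decompositions are $g=\frac12(F+S)x$, where $S$ is symmetric, $S^2=F^2$, and $\mathrm{tr}\,S=\mathrm{tr}\,F$. For $F=\mathrm{diag}(I_q,-I_{n-q})$ they form a Grassmannian of dimension $q(n-q)$. For $F=\mathrm{diag}(\pm1,\pm2,\dots,\pm n)$, the matrix $S$ commutes with $F^2$ and so has the same form as $F$. These $2^n$ matrices have at most $1+n(n+1)/2$ different traces. Hence, for suitable signs, $\mathcal{M}(f)$ is finite with at least $2^n/(1+n(n+1)/2)$ elements.
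\end{Example}

We shall show that there are bounds depending only on $n$, however complicated $f$ is.

\subsection{The number of free derivatives}

The first step is algebraic. Recall that a field is \emph{formally real} if a sum of squares vanishes in it only when every term does. Such a field can be ordered and has a real closure \cite{BCR}.

\begin{Lemma}\label{Degree}
Let $L$ be a formally real field with commuting derivations $\partial_1,\dots,\partial_n$, and let $K$ be a subfield preserved by them. Suppose $f\in K^n$ and $g\in L^n$ satisfy \eqref{VFD}, and $L$ is generated over $K$ by the components of $g$ and their derivatives. Then finitely many of these generate $L$ over $K$, and
\begin{equation*}
\trdeg(L/K)\le2(n-1)!-1.
\end{equation*}
\end{Lemma}
\begin{proof}
As $g$ is curl-free, $\partial_{j_1}\cdots\partial_{j_{k-1}}g_{j_k}$ depends only on the multi-index $\alpha=e_{j_1}+\dots+e_{j_k}$. Denote it by $v_\alpha$. Let $L_0=K$ and $L_k=K(v_\alpha:1\le|\alpha|\le k)$, so that $\partial_iL_{k-1}\subseteq L_k$.

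\emph{Step 1.} Let $\Lambda_k$ be the $K$-linear span of $1$ and the $v_\alpha$ with $1\le|\alpha|\le k$. In analogy with \eqref{Bochner}, we have
\begin{equation}\label{Squares}
\sigma_k\coloneqq\|\nabla^{k-1}g\|^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}v_\alpha^2\in\Lambda_k,\qquad k\ge1.
\end{equation}
For $k=1$ this is \eqref{VFD}. Since $\Delta v_\alpha=\partial^\alpha\Div f\in K$, we have $\Delta\Lambda_k\subseteq\Lambda_{k+1}$ and $\Delta\sigma_k-2\sigma_{k+1}\in\Lambda_k$. Thus \eqref{Squares} follows by induction.

\emph{Step 2.} Let $T_k$ be the $L$-vector space of the vectors $(Dv_\alpha)_{|\alpha|=k}$, where $D$ ranges over the derivations of $L$ vanishing on $L_{k-1}$. In characteristic zero, derivations extend to arbitrary field extensions, and uniquely to algebraic ones. Hence the partial derivatives with respect to a transcendence basis of $L_k/L_{k-1}$ give a basis of $T_k$. This basis has entries in $L_k$, and $\dim T_k=\trdeg(L_k/L_{k-1})$.

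Let $I_k$ be the space of forms $\sum_{|\alpha|=k}c_\alpha\xi^\alpha\in L[\xi_1,\dots,\xi_n]$ such that $\sum c_\alpha t_\alpha=0$ for all $t\in T_k$. It is spanned by forms with coefficients in $L_k$. If a derivation $D$ vanishes on $L_k$, then $[D,\partial_i]$ vanishes on $L_{k-1}$ and sends $v_\alpha$ to $Dv_{\alpha+e_i}$ for $|\alpha|=k$. It follows that $\xi_iI_k\subseteq I_{k+1}$. So $I=\bigoplus_{k\ge1}I_k$ is an ideal, and
\begin{equation}\label{Count}
\dim_LL[\xi]/I=1+\sum_{k\ge1}\dim T_k=1+\trdeg(L/K).
\end{equation}
Moreover, $P_0=\xi_1^2+\dots+\xi_n^2$ lies in $I_2$, because $\Div g\in K$.

\emph{Step 3.} Let $R$ be a real closure of $L$, and let $R_k$ be the subfield of its elements algebraic over $L_k$. Then $R_k$ is real closed, and $\bar L_k=R_k(\sqrt{-1})$ is an algebraic closure of $L_k$. We claim that the forms in $I_k$ have no common zero $\xi\ne0$ with coordinates in $\bar L_{k-1}$.

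Suppose $\xi$ is such a zero, scaled so that one coordinate is $1$. The elements $t_\alpha=\mathrm{Re}\,\xi^\alpha$, $|\alpha|=k$, lie in $R_{k-1}$ and are not all zero. The forms in $I_k$ have coefficients in $R$, so they annihilate the vector $t$. Therefore $t$ is an $R$-linear combination of vectors of $T_k$. In other words, there is a derivation $D:L\to R$, vanishing on $L_{k-1}$, with $Dv_\alpha=t_\alpha$ for $|\alpha|=k$. Its extension to $R$ vanishes on $R_{k-1}$. Hence $Dt_\alpha=0$, and $D^2$ vanishes on $\Lambda_k$. Applying $D^2$ to \eqref{Squares} gives
\begin{equation*}
2\sum_{|\alpha|=k}\frac{k!}{\alpha!}t_\alpha^2=0,
\end{equation*}
which is impossible in an ordered field.

\emph{Step 4.} We choose $P_k\in I_k\cap L_k[\xi]$ for $k=1,\dots,n-1$ so that the zero set $X_k$ of $P_0,\dots,P_k$ in the projective space $\mathbb{P}^{n-1}$ over $R(\sqrt{-1})$ has dimension at most $n-2-k$. This holds for $X_0$. The set $X_{k-1}$ is defined over $L_{k-1}$, so each of its irreducible components contains a point with coordinates in $\bar L_{k-1}$. Fix one such point on each component. By Step 3, the forms vanishing at any one of these points make up a proper subspace of the $L_k$-vector space $I_k\cap L_k[\xi]$. As $L_k$ is infinite, some $P_k$ lies outside all these subspaces. It vanishes identically on no component, so the dimension drops.

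Thus $X_{n-1}$ is empty. The $n$ forms $P_0,\dots,P_{n-1}$ in $n$ variables are therefore a regular sequence, and the quotient of $L[\xi]$ by them has dimension equal to the product of their degrees, which is $2(n-1)!$. With \eqref{Count}, this proves the bound.

Finally, $L_k$ must be algebraic over $L_{k-1}$ for some $k\ge1$. Differentiating minimal polynomials shows that $\partial_iL_k\subseteq L_k$, whence $L=L_k$.
\end{proof}

\subsection{Reduction to finitely many algebraic families}

Let $p$ be a finite list of unknown functions that includes the components of $f$. Write $\mathbb{R}\{p\}\subset\mathbb{R}\{p,g\}$ for the rings of real polynomials in the indicated functions and their partial derivatives. An ideal is \emph{differential} if it is preserved by all $\partial_i$. The Ritt--Raudenbush theorem \cite{Kolchin} states that radical differential ideals of these rings satisfy the ascending chain condition, and that each is the radical of the differential ideal generated by a finite set.

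Vectors of formal series $(\hat p,\hat g)$ at a point are identified with homomorphisms $\mathbb{R}\{p,g\}\to\mathbb{R}$ by evaluation at that point. Given a differential ideal $\mathfrak{p}$ and $H\in\mathbb{R}\{p,g\}$, we say that $(\hat p,\hat g)$ has \emph{type} $\tau=(\mathfrak{p},H)$ if it annihilates $\mathfrak{p}$ but not $H$. It is then a formal solution of all equations in $\mathfrak{p}$. Let $Z_\tau(\hat p)$ be the set of $\hat g$ for which $(\hat p,\hat g)$ has type $\tau$, and put $\mathfrak{q}_\tau=\mathfrak{p}\cap\mathbb{R}\{p\}$.

\begin{Lemma}\label{Types}
Let $E\subset\mathbb{R}\{p,g\}$ be a system containing \eqref{VFD}. There are finitely many types $\tau=(\mathfrak{p},H)$, with $\mathfrak{p}\supseteq E$ prime, that have the following properties.
\begin{enumerate}[1)]
\item Every smooth solution $(p,g)$ of $E$ on a nonempty open set has one of these types at all points of some ball in that set.
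\item Each $Z_\tau(\hat p)$ is homeomorphic to a real algebraic set of dimension at most $2(n-1)!-1$, whose number of path components is bounded independently of $\hat p$.
\item For each $\tau$ there is a semialgebraic set $\Sigma_\tau$ of jets of a fixed finite order such that, whenever $\hat p$ annihilates $\mathfrak{q}_\tau$, the set $Z_\tau(\hat p)$ is nonempty if and only if the jet of $\hat p$ lies in $\Sigma_\tau$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For $E'\supseteq E$, let $\mathcal{I}(E')$ consist of the elements of $\mathbb{R}\{p,g\}$ that vanish on all local smooth real solutions of $E'$. It is a radical differential ideal, and it contains $Q_1,\dots,Q_m$ whenever it contains $\sum Q_i^2$.

Suppose first that $\mathfrak{p}=\mathcal{I}(E')$ is prime. We construct $H\notin\mathfrak{p}$ such that $\tau=(\mathfrak{p},H)$ satisfies 2) and 3). Let $B=\mathbb{R}\{p,g\}/\mathfrak{p}$, let $A$ be the image of $\mathbb{R}\{p\}$ in $B$, and let $K\subseteq L$ be the fraction fields of $A\subseteq B$. The field $L$ is formally real, so Lemma \ref{Degree} applies. In its notation, $L=L_k$ for some $k\ge1$. Put $B_k=A[v_\alpha:1\le|\alpha|\le k]$, and let $H_0\in B_k\setminus\{0\}$ be a common denominator of the $v_\alpha$ with $|\alpha|=k+1$. The ring $B_k[1/H_0]$ is preserved by all $\partial_i$, and so equals $B[1/H_0]$. Denote its generators $v_\alpha$ and $1/H_0$ over $A$ by $y_1,\dots,y_s$.

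Let $G_1,\dots,G_m$ be a monic Gr\"obner basis, for a graded monomial order \cite{CLO}, of the kernel of the map $K[Y_1,\dots,Y_s]\to L$, $Y_j\mapsto y_j$. Let $c\in A\setminus\{0\}$ be a common denominator of its coefficients, and let $H$ represent $cH_0$. Division by the $G_j$ can be carried out within $A[1/c][Y]$, so
\begin{equation}\label{Present}
B[1/H]\cong A[1/c][Y]/(G_1,\dots,G_m).
\end{equation}

The set $Z_\tau(\hat p)$ is empty unless $\hat p$ annihilates $\mathfrak{q}_\tau$ and $c(\hat p)\ne0$. In that case $\hat p$ defines a homomorphism $A[1/c]\to\mathbb{R}$, and $Z_\tau(\hat p)$ is the set of its extensions to $B[1/H]$. By \eqref{Present}, these correspond to the common zeros in $\mathbb{R}^s$ of the $G_j$ with coefficients evaluated at $\hat p$. The correspondence is a homeomorphism, since the Taylor coefficients of $\hat g$ are polynomials in the $y_j$, and the $y_j$ are continuous functions of these coefficients.

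Evaluation at $\hat p$ preserves the leading monomials of the $G_j$. So the affine Hilbert function of the resulting ideal is at most that of the kernel above, and its zero set has dimension at most $\trdeg(L/K)$. By Milnor's theorem \cite{Milnor}, a subset of $\mathbb{R}^s$ defined by equations of degree at most $d$ has at most $d(2d-1)^{s-1}$ connected components, and these are path connected \cite{BCR}. This proves 2). The element $c$ and the coefficients of the $G_j$ involve finitely many derivatives of $p$, so 3) follows from the Tarski--Seidenberg theorem \cite{BCR}.

Now call an ideal of the form $\mathcal{I}(E')$ \emph{good} if finitely many types satisfying 2) and 3) suffice to give 1) for all its solutions. If some such ideal is not good, the Ritt--Raudenbush theorem gives a maximal one, say $\mathfrak{a}$. It is proper, because the unit ideal has no solutions.

If $\mathfrak{a}$ is prime, take $H$ as above. A solution of $\mathfrak{a}$ either has type $(\mathfrak{a},H)$ on a ball or solves the larger, and hence good, ideal $\mathcal{I}(\mathfrak{a}\cup\{H\})$. If $\mathfrak{a}$ is not prime, take $Q_1,Q_2\notin\mathfrak{a}$ with $Q_1Q_2\in\mathfrak{a}$. Every solution of $\mathfrak{a}$ then solves one of the good ideals $\mathcal{I}(\mathfrak{a}\cup\{Q_i\})$ on a ball. In both cases $\mathfrak{a}$ is good, a contradiction. Hence $\mathcal{I}(E)$ is good.
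\end{proof}

\subsection{The finiteness theorem}

Although Theorem \ref{Global} fails for smooth fields, differences of decompositions are always analytic. This lets us use continuation without assuming that $f$ is analytic.

\begin{Theorem}\label{Finite}
Let $f$ be a smooth vector field on a domain $\Omega\subseteq\mathbb{R}^n$, $n\ge2$.
\begin{enumerate}[1)]
\item The compact space $\mathcal{M}(f)$ has topological dimension at most $2(n-1)!-1$.
\item If $\Omega$ is simply connected, then $\mathcal{M}(f)$ has at most $C(n)$ path components, where $C(n)$ depends only on $n$. In particular, $f$ then has either at most $C(n)$ decompositions or a nonconstant continuous path of them.
\end{enumerate}
\end{Theorem}
\begin{proof}
Apply Lemma \ref{Types} to \eqref{VFD} with $p=f$. For a type $\tau$ and a rational point $x\in\Omega$, consider the set of $g\in\mathcal{M}(f)$ such that $(f,g)$ has type $\tau$ at $x$. These countably many sets cover $\mathcal{M}(f)$. Each is locally closed, hence a countable union of compact sets, and by Lemma \ref{Compact} each embeds in a set $Z_\tau(\hat f)$. A separable metric space that is a countable union of closed subsets of dimension at most $N$ has dimension at most $N$ \cite{HW}. This proves 1).

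For 2), we may assume that $\mathcal{M}(f)$ has more than one point. Fix $g^0\in\mathcal{M}(f)$ and put $a^0=f-2g^0$. Then $\mathcal{M}(f)=g^0+\mathcal{S}$, where $\mathcal{S}$ is the set of curl-free and divergence-free fields $u$ on $\Omega$ with $\|u\|^2=\langle a^0,u\rangle$. Such fields are analytic. Choose $u^1,\dots,u^r\in\mathcal{S}$ linearly independent at some point, with $r\le n$ as large as possible. They are then independent on a dense open set. Write $\tilde u=(u,\|u\|^2)\in\mathbb{R}^{n+1}$ and consider the system
\begin{equation}\label{Wedge}
\partial_iu_j=\partial_ju_i,\qquad\Div u=0,\qquad\tilde u\wedge\tilde u^1\wedge\dots\wedge\tilde u^r=0,
\end{equation}
whose coefficients are analytic on $\Omega$.

The solutions of \eqref{Wedge} on $\Omega$ are exactly the elements of $\mathcal{S}$. Indeed, if $u\in\mathcal{S}$, then $u,u^1,\dots,u^r$ are dependent at every point, and so are their images $\tilde u,\tilde u^1,\dots,\tilde u^r$ under the linear map $v\mapsto(v,\langle a^0,v\rangle)$. Conversely, if $u$ solves \eqref{Wedge}, then on a dense set $\tilde u$ is a pointwise linear combination of the $\tilde u^i$, which gives $\|u\|^2=\langle a^0,u\rangle$.

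Next we check that Lemma \ref{Continue} applies to \eqref{Wedge}. The linear equations
\begin{equation*}
\langle a,u^i\rangle=\|u^i\|^2,\qquad i=1,\dots,r,
\end{equation*}
for $a$ have a formal solution at each point, namely the Taylor series of $a^0$. Formal power series are faithfully flat over convergent ones \cite{Matsumura}, so the equations also have an analytic solution $a$ near that point. Let $u$ be a formal solution of \eqref{Wedge} at any point where this $a$ is defined. The Taylor series of $\tilde u^1\wedge\dots\wedge\tilde u^r$ there is nonzero by analyticity. So $\tilde u$ is a linear combination of the $\tilde u^i$ over the fraction field of the formal series, and $\|u\|^2=\langle a,u\rangle$. Thus \eqref{Sphere} holds with $b=0$. Consequently, every formal solution of \eqref{Wedge} is the Taylor series of an element of $\mathcal{S}$.

Now apply Lemma \ref{Types} with $p=(f,g^0,u^1,\dots,u^r)$ to the system consisting of \eqref{VFD} and of \eqref{Wedge} for $u=g-g^0$. As a subset of $\mathbb{R}\{p,g\}$, this system depends only on $n$ and $r$. Let $\hat p_x$ be the Taylor series of $p$ at $x\in\Omega$. By the preceding paragraph and Lemma \ref{Compact}, the set
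\begin{equation*}
Z_x=\bigcup_\tau Z_\tau(\hat p_x)
\end{equation*}
may be regarded as a subspace of $\mathcal{M}(f)$. It is a union of at most $C(n,r)$ path connected sets, for some constant $C(n,r)$. Given finitely many elements of $\mathcal{M}(f)$, we apply property 1) of Lemma \ref{Types} to them in turn, on nested balls, and find one point $x$ such that all of them lie in $Z_x$. So they meet at most $C(n,r)$ path components of $\mathcal{M}(f)$. It remains to take $C(n)=\max_{1\le r\le n}C(n,r)$, increased to $1$ if necessary.
\end{proof}

\begin{Remark}
On a planar domain, $\mathcal{M}(f)$ has at most two points or is a circle. To see this, identify $\mathbb{R}^2$ with $\mathbb{C}$ and let $g^1,g^2,g^3$ be distinct decompositions. Differences of decompositions are antiholomorphic, and all values at $x$ lie on the circle with diameter $[0,f(x)]$. So the cross-ratio of any $g\in\mathcal{M}(f)$ with $g^1,g^2,g^3$ is an antiholomorphic map into $\mathbb{R}\cup\{\infty\}$, hence constant. Conversely, each such constant defines, off a discrete set, a field $g$ on these circles. The difference $g-g^1$ is antiholomorphic and locally bounded, so its singularities are removable.
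\end{Remark}

\begin{Remark}
Let $\Omega$ be simply connected and $f=\nabla P$. Writing $2g-f=\nabla Q$ turns \eqref{VFD} into $\Delta Q=\Delta P$ and $\|\nabla Q\|=\|\nabla P\|$. Thus Theorem \ref{Finite} also bounds the family of harmonic functions on $\Omega$, modulo constants, whose gradients have a prescribed length.
\end{Remark}

\section{An existence criterion for analytic systems}\label{Sec4}

The sufficient conditions in \cite[Theorems 3 and 4]{Liu} require one to find auxiliary functions. For analytic fields, existence is in fact governed by finitely many polynomial equations and inequalities in the derivatives of $f$. Let $j^kf(x)$ be the list of derivatives of $f$ at $x$ of orders $0,\dots,k$.

\begin{Theorem}\label{Criterion}
For each $n\ge2$ there are an integer $k$ and a semialgebraic set $\Sigma$ of $k$-jets with the following property. A real analytic field $f$ on a simply connected domain $\Omega\subseteq\mathbb{R}^n$ has a decomposition on $\Omega$ if and only if $j^kf(x)\in\Sigma$ for all $x$ in some nonempty open subset of $\Omega$.
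\end{Theorem}
\begin{proof}
Apply Lemma \ref{Types} to \eqref{VFD} with $p=f$. Each $\mathfrak{q}_\tau$ is the radical of the differential ideal generated by a finite set $F_\tau$. Take $k$ so large that all $F_\tau$ and $\Sigma_\tau$ involve only $k$-jets, and put
\begin{equation*}
\Sigma=\bigcup_\tau\left(\Sigma_\tau\cap\{F_\tau=0\}\right).
\end{equation*}
If a decomposition exists, then $j^kf\in\Sigma$ on a ball by properties 1) and 3) of Lemma \ref{Types}.

Conversely, suppose $j^kf\in\Sigma$ on a nonempty open set. Then, for some $\tau$, the jet $j^kf(x)$ lies in $\Sigma_\tau\cap\{F_\tau=0\}$ for all $x$ in a set of positive measure. By analyticity, $f$ satisfies $F_\tau=0$ identically, and hence it satisfies all equations in $\mathfrak{q}_\tau$. Property 3) gives a formal decomposition at any point of that set, and Theorem \ref{Global} extends it to $\Omega$.
\end{proof}

\section{Conclusions}\label{Sec5}

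For analytic systems on simply connected domains, local and global orthogonal decompositions were shown to be the same objects, and their existence was reduced to a semialgebraic condition of finite order. For analytic systems on $\mathbb{R}^n$, the neighborhood in the theorems of \cite{Liu} can therefore be taken to be the whole space. For smooth systems, the dimension of the space of decompositions was bounded in terms of $n$, and so was its number of path components on a simply connected domain.

The proofs give no explicit value for $C(n)$ and no explicit description of $\Sigma$. By Example \ref{Linear} and Theorem \ref{Finite}, the largest possible dimension lies between $\lfloor n^2/4\rfloor$ and $2(n-1)!-1$. These numbers agree for $n=2$, and we do not know the exact value for $n\ge3$.

\end{document}
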